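# The Critical Gain of One-Point Residual Feedback in Distributed Online Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the step size $\alpha$ of one-point residual feedback may be relative to the smoothing parameter $\mu$. For $L$-Lipschitz losses in dimension $d$, the relevant quantity is the gain $\beta=dL^2\alpha^2/\mu^2$. Existing analyses assume a small gain, and the distributed analysis shrinks it polynomially with the network size. We prove that, on a Euclidean ball in high dimension, there is a sharp transition at $\phi^5\approx11.09$, where $\phi$ is the golden ratio. Below this value, the method attains the two-point regret rate on all slowly varying convex losses. Above it, every tuning has linear regret on the fixed loss $L\|x\|$. This holds for a single player and for every time-varying digraph whose self-weights are close enough to one. We also show that the largest gain that is safe on all networks with weights at least $\zeta$ is of order $\zeta$, regardless of their size and spectral gap.

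## I. Introduction

In online bandit optimization, a player observes one value of each loss function. Residual feedback turns these values into gradient estimates by subtracting the previous observation from the current one. Hua, Liu, Hong, Johansson and Wang [1] combined it with consensus over a time-varying digraph in an algorithm called OP-DOPGD.

Unlike a two-point estimator, the residual estimator contains a feedback loop. A long step changes the observed value, and that change sets the length of the next step. In a network, averaging also moves the players and so enters the loop. We ask at what gain this loop becomes unstable, and which feature of the network determines that gain.

### A. Related Works

Zhang et al. introduced the estimator for static [2] and online [3] problems. Their second-moment recursions contract for $\beta<1/2$ and $\beta<1/4$, respectively. Ye and Chang [4] recovered the dimension dependence of two-point methods [5] for a single static loss. They use spherical directions and a step that corresponds to $\beta=1/9$. The distributed analysis [1] uses a gain of order at most $\zeta^2/(n^6U^2)$, for $n$ players and connectivity period $U$. Filtered and direct-search variants appear in [6], [7].

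These conditions on the gain are only sufficient, and we know of no earlier converse. Exact stability conditions are known for linearized two-point methods [8], which do not contain the residual loop.

Our proofs borrow Gaussian concentration for zeroth-order estimators [4], [5], the energy dissipation of averaging [9], the dynamic regret argument of [10], and the use of deterministic controls to establish reachability of Markov chains [11].

### B. Main Contributions

1. We identify the critical gain $\phi^5=(11+5\sqrt5)/2$. The estimator bound below it needs no convexity. The failure above it needs no change in the losses.
2. On every network and convex constraint set, any gain below the smallest self-weight is safe. A three-player cycle shows that this is tight up to an absolute constant. Thus consensus can destabilize arbitrarily small gains.
3. At safe gains, we prove dynamic regret $\mathcal O\big(\sqrt{d+\tau}\,(\sqrt{T(1+\omega_T)}+\Theta_T)\big)$. Here $\tau$ is a mixing parameter, and $\omega_T,\Theta_T$ measure the variation of the minimizers and the losses. The bound in [1] is $\mathcal O((1+\omega_T^2+\Theta_T^2)\sqrt T)$.

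**Table I. Gains covered for residual feedback**

| Reference | Setting | Guarantee | Linear regret (large $d$) |
|---|---|---|---|
| [2], [3], [4] | One player | $\beta<1/2$ at best | – |
| [1] | Any network | $\beta=\mathcal O(\zeta^2n^{-6}U^{-2})$ | – |
| This paper | Any network | $\beta<\zeta$ | $\beta=C_0\zeta$ on a cycle; $\beta\ge18/\zeta$ always |
| This paper | Ball, large $d$, self-weights near 1 | $\beta<\phi^5$ | $\beta>\phi^5$ |

### C. Outline

Section II sets up the problem, Section III recalls the algorithm, and Section IV states the results. Section V concludes. The longer proofs are in the Appendix.

*Notations:* $\phi=(1+\sqrt5)/2$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|Z\|_{L^2}^2=\mathbb E\|Z\|^2$. The matrix $X_k$ has rows $x_{i,k}$, with average $\bar x_k$, and other arrays are stacked likewise. We write $J=\mathbf 1\mathbf 1^\top/n$ and $V(X)=\|X-JX\|$. The projection onto $\Omega$ is $\mathcal P$.

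## II. Problem Formulation

### A. Graph Theory

**Assumption 1.** Each $n\times n$ weight matrix $W_k$ is doubly stochastic. Its nonzero entries are at least $\zeta>0$, and its diagonal entries are at least $\sigma\ge\zeta$. The union of the digraphs of any $U$ consecutive rounds is strongly connected.

A single player corresponds to $n=\sigma=\zeta=1$. Put $\gamma_0=1$ and $\gamma_m=\sup_k\|W_{k+m-1}\cdots W_k-J\|_{\rm op}$. Under Assumption 1, $\gamma_m$ decays geometrically [9], [1, Lemma 1]. Define
$$\kappa=\sum_{m\ge0}\gamma_m,\qquad \tau=\min\{\kappa^2,(1-\gamma_1^2)^{-1}\}\ge1 .$$

**Lemma 1.** (a) For $W=W_k$ and any $Y$, let $\Delta=\|Y\|^2-\|WY\|^2=V(Y)^2-V(WY)^2$. Then
$$\|(W-I)Y\|^2\le\tfrac{1-\sigma}{\sigma}\Delta,\qquad (1-\gamma_1^2)V(Y)^2\le\Delta,\qquad \|WY\|\ge(2\sigma-1)\|Y\|.$$
(b) If $Z_{k+1}=W_kZ_k+\Xi_k$, then for $p\in\{1,2\}$,
$$\sum_{k=a}^bV(Z_k)^p\le\kappa^p\Big(V(Z_a)^p+\sum_{k=a}^{b-1}\|\Xi_k\|^p\Big).$$

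*Proof.* Write $W=\sigma I+(1-\sigma)Q$ with $Q$ doubly stochastic, so that $\|Q\|_{\rm op}\le1$. This gives the third inequality in (a). The first follows from
$$\|WY\|^2=\sigma\|Y\|^2+(1-\sigma)\|QY\|^2-\sigma(1-\sigma)\|Y-QY\|^2,$$
and the second from $V(WY)\le\gamma_1V(Y)$. For (b), apply Young's convolution inequality to $V(Z_k)\le\gamma_{k-a}V(Z_a)+\sum_{l=a}^{k-1}\gamma_{k-1-l}\|\Xi_l\|$. ∎

### B. Distributed Online Optimization

**Assumption 2.** The set $\Omega\subset\mathbb R^d$ is compact and convex, with diameter $D$. The losses $f_{i,k}$ are fixed in advance and $L$-Lipschitz on $\mathbb R^d$.

The losses are defined on $\mathbb R^d$ because Gaussian queries leave $\Omega$. We measure their drift by
$$\theta_k=\max_i\sup_{x\in\mathbb R^d}|f_{i,k}(x)-f_{i,k-1}(x)|,\qquad \theta^2=\frac1T\sum_{k=1}^T\theta_k^2,\qquad \Theta_T=T\max_{k\le T}\theta_k .$$

### C. Gaussian Smoothing

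For a standard Gaussian vector $u$, the Poincaré inequality states that $\operatorname{Var}h(u)\le\mathbb E\|\nabla h(u)\|^2$ [12]. If $h\ge0$ is $K$-Lipschitz, it follows that
$$\mathbb E\big(h(u)-\|h(u)\|_{L^2}\big)^2\le2\operatorname{Var}h(u)\le2K^2.\tag{1}$$

For an $L$-Lipschitz $f$, let $F(x)=\mathbb Ef(x+\mu u)$. Then $F$ is $L$-Lipschitz and $\mu\nabla F(x)=\mathbb E[f(x+\mu u)u]$. If $f$ is convex, so is $F$, and $f\le F\le f+L\mu\sqrt d$ [13].

**Lemma 2.** The variable $\xi=f(x+\mu u)-F(x)$ satisfies $\|\xi\|_{L^2}\le L\mu$ and $\|\xi u\|_{L^2}\le2L\mu\sqrt d$.

*Proof.* Poincaré's inequality for $\xi$ and $\xi^2$ gives $\mathbb E\xi^2\le L^2\mu^2$ and $\mathbb E\xi^4\le5L^4\mu^4$. Now use Cauchy–Schwarz and $\mathbb E\|u\|^4\le3d^2$. ∎

### D. Dynamic Regret

Let $f_k=\frac1n\sum_if_{i,k}$ and $x_k^*\in\arg\min_\Omega f_k$. The regret of player $j$ and the path length are
$$\mathcal R_{j,T}=\sum_{k=1}^T\mathbb E[f_k(x_{j,k})-f_k(x_k^*)],\qquad\omega_T=\sum_{k=1}^{T-1}\|x_{k+1}^*-x_k^*\|.$$

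## III. The OP-DOPGD Algorithm and Its Gain

We study the algorithm of [1] with constant parameters $\alpha,\mu>0$, which may depend on $T$.

**Algorithm 1.** Set $x_{i,0}=x_{i,1}=x_0\in\Omega$, and draw independent $u_{i,k}\sim\mathcal N(0,I_d)$ for $k\ge0$. For $k\ge1$, compute
$$r_{i,k}=f_{i,k}(x_{i,k}+\mu u_{i,k})-f_{i,k-1}(x_{i,k-1}+\mu u_{i,k-1}),\qquad g_{i,k}=\frac{r_{i,k}}\mu u_{i,k},$$
$$y_{i,k}=x_{i,k}-\alpha g_{i,k},\qquad x_{i,k+1}=\mathcal P\Big[\sum_j[W_k]_{ij}\,y_{j,k}\Big].$$

**Definition 1.** The *gain* of Algorithm 1 is $\beta=dL^2\alpha^2/\mu^2$.

**Remark 1.** A heuristic explains the golden ratio. Take one player and the loss $L\|x\|$. In high dimension, each step is nearly orthogonal to the current point. When the residual dominates the smoothing, the radii $\rho_k=\|x_k\|$ therefore satisfy
$$\rho_{k+1}^2\approx\rho_k^2+\beta(\rho_k-\rho_{k-1})^2 .$$
A solution $\rho_k=q^k$ with $q>1$ requires $\beta=q^2(q+1)/(q-1)$. The least such gain is $\phi^5$, because
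$$q^2(q+1)-\phi^5(q-1)=(q-\phi)^2(q+\phi^3).\tag{2}$$
It remains to prove that no Lipschitz loss is worse than the norm, and that these bursts of growth cause linear regret.

## IV. Performance Analysis via Dynamic Regret

### A. Properties of the Gradient Estimator

On a ball, the response of the algorithm to a large residual is controlled by the following planar recursion, whatever the loss.

**Lemma 3.** Let $0<\beta<\phi^5$. There are a constant $C$ and a sequence $\epsilon_j\to0$, depending only on $\beta$, with the following property. Let $P$ project onto a disc centered at $0\in\mathbb R^2$ that contains $(a_0,b_0)$, where $a_0\ge0$ and $b_0=0$. Suppose that for $j\ge0$,
$$\tilde b_j=\sqrt{b_j^2+\beta s_j^2},\qquad(a_{j+1},b_{j+1})=P(a_j,\tilde b_j),\qquad|s_{j+1}|\le\ell_j:=\|(a_{j+1},b_{j+1})-(a_j,b_j)\|.$$
Then $|s_j|\le\epsilon_j|s_0|$ and $\tilde b_j\le C|s_0|$ for all $j$.

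*Proof.* See Appendix A.

**Theorem 1.** Let Assumptions 1 and 2 hold, together with one of these conditions:

- (i) $\beta<\sigma$;
- (ii) $W_k=J$ for all $k$, and $\beta<n$;
- (iii) $\beta<\phi^5$, $\Omega$ is a Euclidean ball, $d\ge d_0(\beta)$ and $\sigma\ge\sigma_0(\beta)$.

Here $d_0(\beta)<\infty$ and $\sigma_0(\beta)<1$ depend only on $\beta$. Then, with $C$ depending only on $\beta$ and $\sigma$,
$$\frac1{nT}\sum_{k=1}^T\sum_{i=1}^n\mathbb E\|g_{i,k}\|^2\le C\Big(L^2(d+\tau)+\frac{d\theta^2}{\mu^2}\Big).$$

*Proof.* See Appendix B.

### B. Subcritical Case

**Theorem 2.** Under the conditions of Theorem 1, let the losses be convex and put $\Lambda=D^2+D\omega_T+T\theta^2/L^2$. Then, with $C$ depending only on $\beta$ and $\sigma$,
$$\frac1n\sum_{j=1}^n\mathcal R_{j,T}\le C\Big(\frac\Lambda\alpha+\alpha L^2(d+\tau)T\Big).$$
Optimizing $\alpha$ at fixed gain gives the bound $2CL\sqrt{(d+\tau)T\Lambda}$.

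*Proof.* See Appendix C.

**Remark 2.** Since $T\theta\le\Theta_T$, this yields the bound announced in Section I. Without knowledge of the variation, the choice $\alpha\propto T^{-1/2}$ gives $\mathcal O((1+\omega_T)\sqrt T+\Theta_T^2/\sqrt T)$. For one player and a static loss, the bound is $\mathcal O(LD\sqrt{dT})$, as in [4], [5].

### C. Supercritical Case

**Theorem 3.** There is an absolute constant $C_0$ such that the following holds. Let $\Omega$ be the unit ball and $f_{i,k}(x)=L\|x\|$ for all $i,k$. Fix a gain $\beta$ and a network obeying Assumption 1, and suppose that either

- (a) $\displaystyle\beta>\beta_+:=\frac{\phi^4\big(\phi^2-(2\sigma-1)_+^2\big)}{\max\{\zeta,\sigma^2\}}$, or
- (b) $n=3$, $(W_kY)_{i+1}=(1-\zeta)y_i+\zeta y_{i+1}$ with indices modulo 3, and $C_0\zeta\le\beta\le1/C_0$.

Then for every sufficiently large $d$ there is $c_0>0$ such that
$$\mathcal R_{j,T}\ge c_0LT\qquad\text{for all } j,\ \mu>0,\ T\ge2,$$
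provided that $\|x_0\|=1$ or $\mu T\ge1/c_0$.

*Proof.* See Appendix D.

Since $\beta_+\to\phi^4(\phi^2-1)=\phi^5$ as $\sigma\to1$, the two sides meet.

**Corollary 1.** Fix $\beta\ne\phi^5$. Consider a single player, or any network with $\sigma$ close enough to 1 in terms of $\beta$ alone. On the unit ball, for all sufficiently large $d$:

- If $\beta<\phi^5$, a tuning of gain $\beta$ has average regret $\mathcal O(L\sqrt{(d+\tau)T})$ on all static convex $L$-Lipschitz losses.
- If $\beta>\phi^5$, every tuning of gain $\beta$ has linear worst-case regret on this class.

**Remark 3.** Let $\zeta\le C_0^{-2}$. Every gain below $\zeta$ is safe on all networks obeying Assumption 1, while the gain $C_0\zeta$ fails on the cycle in (b). The largest uniformly safe ratio $\alpha/\mu$ is therefore of order $\sqrt{\zeta/d}/L$. At the other extreme, every network fails at gains of at least $18/\zeta$, because $\beta_+\le\phi^6/\zeta$. This order is also tight, by Theorem 1(ii) with $\zeta=1/n$.

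**Remark 4.** The constant $c_0$ comes from a compactness argument and may be extremely small, since on a static loss a burst starts from a rare draw of directions. With drift, no rare event is needed. In case (a), let $x_0=0$ and add a constant of at least $2Ld\mu$ to the losses from round 1 on. Lemma 4 below then shows that, with probability $1-\mathcal O(l/d)$, $\|X_k\|$ grows by a factor of at least $\phi$ per round for $l$ rounds or until the projection acts.

## V. Conclusion

Residual feedback has a true stability threshold. In high dimension, on a ball and with self-weights near one, the critical gain is $\phi^5$. Over general networks, the uniformly safe gain is set by the self-weights, and the mixing speed enters only the resulting bounds. We have not determined the exact constant for other convex bodies or for each individual network. The hard loss is nonsmooth, so the threshold for smooth losses also remains open.

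## Appendix

Replacing $(f,\alpha)$ by $(f/L,L\alpha)$, we assume $L=1$. Put $c=\alpha/\mu=\sqrt{\beta/d}$, and let $B_k$ have rows $\alpha g_{i,k}=c\,r_{i,k}u_{i,k}$. The symbol $\mathbb E_k$ conditions on all directions drawn before round $k$. The rows of $W_kX_k$ lie in $\Omega$, so nonexpansiveness of $\mathcal P$ gives
$$X_{k+1}=W_kX_k+\Xi_k,\qquad\|\Xi_k\|\le\|B_k\|.\tag{3}$$

### A. Proof of Lemma 3

The case $s_0=0$ is trivial. Otherwise $b_j>0$ for $j\ge1$, and we set $v_j=|s_j|/b_j$.

At the first step, either $a_1=a_0$, or the projection acts and $a_1^2+b_1^2\ge a_0^2$. In both cases $0\le a_0-a_1\le b_1$, so $v_1\le\sqrt2$.

Let $j\ge1$ and $q=\sqrt{1+\beta v_j^2}$. If $q=1$, then $v_{j+1}=0$. Otherwise, firm nonexpansiveness of $P$ gives
$$\ell_j^2\le(q-1)b_j(b_{j+1}-b_j),\qquad \ell_j\le(q-1)b_j.$$
Writing $t=\ell_j/b_j$, we obtain
$$v_{j+1}\le\max_{0\le t\le q-1}\frac t{1+t^2/(q-1)}=\psi(v_j):=\begin{cases}1-1/q,&q\le2,\\ \frac12\sqrt{q-1},&q\ge2.\end{cases}$$
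The function $\psi$ is continuous and increasing, and $\psi(v)\le q-1\le\beta v^2/2$.

Moreover, $\psi(v)<v$ for $v>0$. To see this, use $v^2=(q^2-1)/\beta$. For $q\le2$, the claim reads $\beta<q^2(q+1)/(q-1)$, which follows from (2). For $q\ge2$, it reads $\beta<4(q+1)$, which holds because $\phi^5<12$.

Thus the sequence $\bar v_1=\sqrt2$, $\bar v_{j+1}=\psi(\bar v_j)$ dominates $v_j$ and tends to zero. The quadratic bound on $\psi$ gives $\sum_j\bar v_j^2<\infty$. Since $b_j\le\tilde b_{j-1}$,
$$\tilde b_j\le\sqrt\beta\,|s_0|\prod_{l\ge1}(1+\beta\bar v_l^2)^{1/2}=C|s_0|.$$
Finally, $|s_j|=v_jb_j\le C\bar v_j|s_0|$ for $j\ge1$. ∎

### B. Proof of Theorem 1

For a sequence $Z=(Z_k)$, let $\|Z\|_T^2=\frac1{nT}\sum_{k=1}^T\mathbb E\|Z_k\|^2$. Put $G=\|B\|_T$. Since $\mu/\alpha=\sqrt{d/\beta}$, it suffices to prove
$$G\le C(\mu+\theta+\alpha\sqrt\tau).\tag{4}$$

Write $r_{i,k}=p_{i,k}+\xi_{i,k}$, where $\xi_{i,k}=f_{i,k}(x_{i,k}+\mu u_{i,k})-F_{i,k}(x_{i,k})$ and
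$$p_{i,k}=F_{i,k}(x_{i,k})-F_{i,k-1}(x_{i,k-1})-\xi_{i,k-1}.\tag{5}$$
For any scalar $s$ determined before round $k$, Lemma 2 gives
$$\|c(r_{i,k}-s)u_{i,k}\|_{L^2}\le\sqrt\beta\,(\|p_{i,k}-s\|_{L^2}+2\mu).\tag{6}$$
Taking $s=0$, and using (5) and $X_1=X_0$, we get
$$G\le\sqrt\beta(\|p\|_T+2\mu),\qquad\|p\|_T\le\|(X_{k+1}-X_k)_k\|_T+\theta+\mu.\tag{7}$$
All these quantities are finite when $\theta$ is, because $\Omega$ is bounded.

*Energy spent on averaging.* Let $h_k=(W_k-I)Y_k$, and let $\Delta_k$ be as in Lemma 1(a) for $Y_k$. Define
$$\mathcal D^2=\frac1{nT}\sum_{k=1}^T\mathbb E\Delta_k,\qquad\mathcal V=\|X-JX\|_T.$$
Projecting the rows does not increase $V$. Also, $\mathbb E_kB_k$ has rows $\alpha\nabla F_{i,k}(x_{i,k})$, of norm at most $\alpha$. Hence
$$\mathbb E_kV(X_{k+1})^2\le V(X_k)^2+2\alpha\sqrt n\,V(X_k)+\mathbb E_k\|B_k\|^2-\mathbb E_k\Delta_k.$$
Summing gives $\mathcal D^2\le2\alpha\mathcal V+G^2$.

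Lemma 1(b) and (3) give $\mathcal V\le\kappa G$. Lemma 1(a) gives $\mathcal V\le(1-\gamma_1^2)^{-1/2}\mathcal D+G$ when $\gamma_1<1$. Thus $\mathcal V\le\sqrt\tau(\mathcal D+G)$, and consequently $\mathcal D\le G+2\alpha\sqrt\tau$. Therefore
$$\|h\|_T\le\sqrt{\tfrac{1-\sigma}\sigma}\,(G+2\alpha\sqrt\tau),\qquad\mathcal V\le2\sqrt\tau\,G+2\alpha\tau.\tag{8}$$

*Cases (i) and (ii).* We have $\|X_{k+1}-X_k\|\le\|W_kY_k-X_k\|$ and
$$W_kY_k-X_k=\mathbb E_kh_k-W_k(B_k-\mathbb E_kB_k)-\mathbb E_kB_k.$$
The first two terms are orthogonal in $L^2$. By (8),
$$\|(X_{k+1}-X_k)_k\|_T\le\sqrt{\|h\|_T^2+G^2}+\alpha\le\sigma^{-1/2}(G+3\alpha\sqrt\tau).$$
Together with (7), this proves (4) when $\beta<\sigma$.

If $W_k=J$, all players agree, so $W_kY_k-X_k=-JB_k$. The rows of $B_k$ are conditionally independent. Hence $\|(X_{k+1}-X_k)_k\|_T\le\alpha+G/\sqrt n$, and (7) proves (4) when $\beta<n$.

*Case (iii).* Center the ball at the origin and call its radius $R$. Choose $m\ge1$ with $\epsilon_m\le1/4$ in Lemma 3. In this part, constants $C$ depend only on $\beta$.

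Fix a player, omit its index, and condition on the history before round $k$. We build a Gaussian comparison process. Put $\hat x_0=x_k=a_0e$ with $\|e\|=1$ and $a_0\ge0$. Put $b_0=0$ and $s_0=p_k$. Recursively define
$$\tilde x_j=\hat x_j-cs_ju_{k+j},\qquad\tilde b_j=\sqrt{b_j^2+\beta s_j^2},\qquad\chi_j=\min\{1,R(a_j^2+\tilde b_j^2)^{-1/2}\},$$
$$\hat x_{j+1}=\chi_j\tilde x_j,\qquad(a_{j+1},b_{j+1})=\chi_j(a_j,\tilde b_j),\qquad s_{j+1}=\mathbb E_kF_k(\hat x_{j+1})-\mathbb E_kF_k(\hat x_j).$$
All the scalars are determined before round $k$. Conditionally, $\hat x_j$ has the law of $a_je+b_ju/\sqrt d$, and $\tilde x_j$ has the law of $a_je+\tilde b_ju/\sqrt d$.

Coupling the laws of $\hat x_j$ and $\hat x_{j+1}$ through the same $u$ gives
$$|s_{j+1}|\le\mathbb E_u\big\|(a_{j+1}-a_j)e+(b_{j+1}-b_j)u/\sqrt d\big\|\le\ell_j.$$
So Lemma 3 applies, and $|s_j|\le\epsilon_j|p_k|$ and $b_j\le\tilde b_j\le C|p_k|$.

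The function $t\mapsto\min\{t,R\}-\chi_jt$ is 1-Lipschitz and vanishes at $(a_j^2+\tilde b_j^2)^{1/2}$. Applying (1) to $\|\tilde x_j\|$, and Poincaré's inequality to $F_k(\hat x_j)$, we find
$$\|\mathcal P\tilde x_j-\hat x_{j+1}\|_{L^2}+\|F_k(\hat x_j)-\mathbb E_kF_k(\hat x_j)\|_{L^2}\le C\|p_k\|_{L^2}/\sqrt d.$$

The actual iterate is $x_{k+j+1}=\mathcal P[x_{k+j}-cr_{k+j}u_{k+j}+h_{k+j}]$. Let $\nu_j=\|x_{k+j}-\hat x_j\|_{L^2}$ and $\pi_j=\|p_{k+j}-s_j\|_{L^2}$, so that $\nu_0=\pi_0=0$. By (6) and (5),
$$\nu_{j+1}\le\nu_j+\sqrt\beta(\pi_j+2\mu)+\|h_{k+j}\|_{L^2}+C\|p_k\|_{L^2}/\sqrt d,$$
$$\pi_{j+1}\le\nu_{j+1}+\nu_j+\mu+2\sum_{l=1}^{j+1}\theta_{k+l}+C\|p_k\|_{L^2}/\sqrt d.$$
Iterating at most $m$ times shows that, for $j\le m$,
$$\|p_{k+j}\|_{L^2}\le\Big(\epsilon_j+\frac C{\sqrt d}\Big)\|p_k\|_{L^2}+C\mu+C\sum_{l=0}^{j-1}\big(\theta_{k+l+1}+\|h_{k+l}\|_{L^2}\big).$$

Use this with $j=m$ for the rounds after $m$. For the first $m$ rounds, use it with $k=1$ and $\|p_1\|_{L^2}\le\theta_1+\mu$. Minkowski's inequality over players and rounds yields
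$$\|p\|_T\le\Big(\frac14+\frac C{\sqrt d}\Big)\|p\|_T+C(\mu+\theta+\|h\|_T).$$
Insert (8) and the first inequality of (7). The coefficient of $\|p\|_T$ on the right becomes $\frac14+C/\sqrt d+C\sqrt{(1-\sigma)/\sigma}$. It is at most $1/2$ for suitable $d_0(\beta)$ and $\sigma_0(\beta)$. Hence $\|p\|_T\le C(\mu+\theta+\alpha\sqrt\tau)$, and (4) follows from (7). ∎

### C. Proof of Theorem 2

Neither averaging nor projection increases the sum of squared distances to $x_k^*$. By convexity of $F_{i,k}$,
$$2\alpha\sum_i\mathbb E[F_{i,k}(x_{i,k})-F_{i,k}(x_k^*)]\le\sum_i\mathbb E\big[\|x_{i,k}-x_k^*\|^2-\|x_{i,k+1}-x_k^*\|^2\big]+\mathbb E\|B_k\|^2.$$
For each $i$, the differences of squares sum over $k$ to at most $D^2+2D\omega_T$. Using $f_{i,k}\le F_{i,k}\le f_{i,k}+\mu\sqrt d$ and the Lipschitz property, we obtain
$$\frac1n\sum_j\mathcal R_{j,T}\le\frac{D^2+2D\omega_T}{2\alpha}+T\Big(\frac{G^2}{2\alpha}+\mu\sqrt d+2\mathcal V\Big).$$
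Now $\mu\sqrt d=\alpha d/\sqrt\beta$. By (8), $\mathcal V\le G^2/\alpha+3\alpha\tau$. By (4), $G^2\le C(\alpha^2(d+\tau)+\theta^2)$. Substituting these proves the theorem. ∎

### D. Proof of Theorem 3

We show that, with probability bounded below, a burst reaches constant size within $\mathcal O(1/\mu)$ rounds and leaves the players far from the minimizer for $\Omega(1/\mu)$ rounds.

Let $\rho_{i,k}=\|x_{i,k}\|$ and $s_{i,k}=\rho_{i,k}-\|x_{i,k-1}+\mu u_{i,k-1}\|$. We call $(X,s,\mu)$ the *state*. With $c$ fixed, one round is
$$\eta_i=\|x_i+\mu u_i\|-\|x_i\|,\quad B_i=c(s_i+\eta_i)u_i,\quad X^+=\mathcal P[W(X-B)],\quad s^+=\rho^+-\rho-\eta,$$
where $\mathcal P$ acts on rows. This map is defined for all $s\in\mathbb R^n$ and $\mu\ge0$. It is continuous in the state, the weights and the directions.

The *free system* omits $\mathcal P$ and is positively homogeneous in the state. Relation (3) holds for it too. Put
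$$N=\|X\|=\|\rho\|,\qquad A=\|s\|+V(X)+\mu.$$
A *spike* is a state $(ve^\top,v,0)$, where $v$ is a column of a weight matrix (or of a limit of weight matrices) and $e$ is a unit vector.

**Lemma 4 (growth).** In case (a) or (b), there are $q>1$ and $C$, independent of $d$, and a relatively open cone $\mathcal K$ of states with two properties.

1. From any state in $\mathcal K$, with probability at least $1-C/d$, the next free state is in $\mathcal K$ and $N^+\ge qN$.
2. From any spike, some choice of directions brings the free system to a state in $\mathcal K$ with $N>0$ within three rounds.

*Proof.* *Case (a).* Put $\lambda=(2\sigma-1)_+$ and $w=\max\{\zeta,\sigma^2\}$. Every column of $W$ has squared norm at least $w$. The hypothesis says that $q_0^2:=\lambda^2+\beta w\phi^{-4}>\phi^2$, and it implies $\beta w>\phi^5$. Let
$$\mathcal K=\{\|s\|>\phi^{-2}N,\ \|s\|>\sqrt n\,d\mu\}.$$
This cone contains every spike, which gives property 2.

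For a state in $\mathcal K$, let $Z$ be the value of $X^+$ computed with $\eta=0$, and let $M=\|Z\|_{L^2}$. By independence and Lemma 1(a),
$$M^2\ge\lambda^2N^2+\beta w\|s\|^2.$$
Thus $M\ge q_0N$ and $M\ge\phi^2\|s\|$.

The norm $\|Z\|$ is $c\|s\|$-Lipschitz in the directions, and $|\eta_i|\le\mu\|u_i\|$. By (1) and the definition of $\mathcal K$, each of $\|Z\|-M$, $\eta$ and $X^+-Z$ has $L^2$ norm at most $CM/\sqrt d$. So for any fixed $\varepsilon'>0$, with probability at least $1-C/d$,
$$|N^+-M|\le\varepsilon'M,\qquad\|\eta\|\le\varepsilon'M.$$
Recall that $1-1/q_0>1-1/\phi=\phi^{-2}$. For small enough $\varepsilon'$, this event gives $N^+\ge\phi N$ and
$$\|s^+\|\ge N^+-N-\|\eta\|\ge(1-1/q_0-2\varepsilon')M>\phi^{-2}(1+\varepsilon')M\ge\max\{\phi^{-2}N^+,\|s\|\}.$$
This is property 1 with $q=\phi$.

*Case (b).* Let $\mathcal K$ consist of the states such that $d\mu<N$, $|s_i-\rho_i+\rho_{i+1}|<\sqrt\beta N$ for all $i$, and, for some index $l$,
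$$t_1=\rho_{l+1}/\rho_l\in(1.4,2.1),\qquad t_2=\rho_{l+2}/\rho_{l+1}\in(1.5,2).$$
In $\mathcal K$, every $\rho_i$ is comparable to $N$. Below, $\mathcal O(\cdot)$ hides absolute constants.

By (1) and Chebyshev's inequality, with probability at least $1-C/d$, we have $|\eta_i|\le\zeta N$ and $\rho_{i+1}^+=(\rho_i^2+\beta s_i^2)^{1/2}+\mathcal O(\zeta N)$ for all $i$. On this event,
$$\ln\frac{\rho_{i+1}^+}{\rho_i}=\frac\beta2\Big(1-\frac{\rho_{i+1}}{\rho_i}\Big)^2+\mathcal O(\beta^{3/2}+\zeta).\tag{9}$$
The error is $\mathcal O(\beta/\sqrt{C_0})$. Use the index $l+1$ for the new state. Up to that error, $(\ln t_1,\ln t_2)$ moves by $\beta/2$ times
$$\Big((t_2-1)^2-(t_1-1)^2,\ \ \big(1-\tfrac1{t_1t_2}\big)^2-(t_2-1)^2\Big).$$

This vector field points strictly inward on all four closed sides of the rectangle. Indeed, on the closed rectangle,
$$0.4<t_2-1<1.1,\qquad 0.5<1-\tfrac1{t_1t_2}<1.$$
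So for large $C_0$ the ratios stay in the open rectangle. Equation (9) also gives $N^+\ge e^{\beta/20}N$ and
$$s_i^+-\rho_i^++\rho_{i+1}^+=\rho_{i+1}^+-\rho_i-\eta_i=\mathcal O(\beta N).$$
This proves property 1 with $q=e^{\beta/20}$.

A spike has radii $(\zeta,1-\zeta,0)$, up to a cyclic shift. One round with zero directions gives radii $(\zeta^2,2\zeta(1-\zeta),(1-\zeta)^2)$, so every $s_i$ becomes nonzero. Since $W$ is invertible, the second round can produce any $X$. Choose one with radii $(1,1.7,1.7^2)$. A third round with zero directions gives $\rho_{i+1}^+=\rho_i+\mathcal O(\zeta)$ and lands in $\mathcal K$. ∎

From now on, $d$ is large enough that $1-C/d\ge q^{-1/2}$ in Lemma 4.

**Lemma 5 (reachability).** For any $\varepsilon,\delta>0$, there are $m$ and $p_0>0$ such that, from any starting round, each of the following occurs within $m$ rounds with probability at least $p_0$.

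1. From a state with $A>\varepsilon\|\bar x\|$, the free system reaches a state in $\mathcal K$ whose $N$ exceeds the initial $A$.
2. From a state with $N\ge1/2$, $\|s\|\le2\sqrt n$ and $\mu\le\delta/2$, the projected system reaches $\mathcal S_\delta=\{\|\bar x\|>1/(4n),\ A<\delta\}$.

*Proof.* In part 1, normalize $A=1$ by homogeneity and allow $\varepsilon\|\bar x\|\le1$. In both parts, the initial states then form a compact set and the target is open. The closure of the set of $m$-tuples of consecutive weight matrices is also compact. Its members are doubly stochastic and retain the bounds $\sigma$ and $\gamma_l$.

By continuity and Fatou's lemma, the probability of reaching the target is lower semicontinuous in the initial state and the tuple. It is positive whenever one choice of directions reaches the target, since Gaussians have full support. It therefore suffices to exhibit such directions, using a uniformly bounded number of rounds.

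If $A>0$, we can first arrange that $\mu>0$ or that some $s_j\ne0$. Indeed, otherwise $V(X)>0$. Zero directions then strictly decrease $N$ within $m_0$ rounds, where $\gamma_{m_0}<1$. So some radius changes, and the corresponding $s_j$ becomes nonzero.

Next choose $u_j=\pm te$, set the other directions to zero, and let $t\to\infty$. This makes $B_j$ an arbitrarily large multiple of $e$, of either sign, with $|\eta_j|=o(\|B_j\|)$.

For part 1, the resulting free state divided by $\|B_j\|$ tends to a spike. Property 2 of Lemma 4, continuity and homogeneity then give a state in $\mathcal K$ with $N>1$.

For part 2, if $V(X)=0$ initially, then already $\|\bar x\|\ge1/(2\sqrt n)$. Otherwise use the large step above. The players $i$ with $W_{ij}>0$, including $j$, all tend to $e$ or all tend to $-e$, and the others are unaffected. The two limiting averages differ by at least $2/n$, so one sign gives $\|\bar x\|>1/(4n)$. Zero directions now preserve $\bar x$ and send $V(X)$ and $s$ to zero at a uniform rate. ∎

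Call round $k$ *calm* if $A_k\le\varepsilon\|\bar x_k\|$. Let $I_k$ be the indicator that round $k$ is not calm. Constants $C$ may now depend on $d$, $\beta$ and the network, but not on $\mu$ or $T$. They do not depend on $\varepsilon$ until it is fixed in Step 1.

**Lemma 6 (local stability).** Let $d$ be sufficiently large and $\varepsilon\le1$ sufficiently small. For either system started at round $a$, and any bounded stopping time $S\ge a$,
$$\mathbb E\sum_{k=a}^SA_k\le C\Big(A_a+\mu\,\mathbb E(S-a)+\mathbb E\sum_{k=a}^{S-1}A_kI_k\Big).$$

*Proof.* Write $\rho_{k+1}=W_k\rho_k+z_k$. We have $V(\rho_a)\le V(X_a)$ and
$$\|s_{k+1}\|\le2V(\rho_k)+\|z_k\|+\|\eta_k\|,\qquad(\mathbb E_k\|B_k\|^2)^{1/2}\le\sqrt\beta\|s_k\|+C\mu.$$
Apply Lemma 1(b) with $p=1$, first to $\rho_k$ and then to (3). This gives
$$\mathbb E\sum_{k=a}^SA_k\le K\Big(A_a+\mathbb E\sum_{k=a}^{S-1}\|z_k\|\Big)+C\mu\,\mathbb E(S-a),\tag{10}$$
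where $K$ depends only on $\kappa$ and $\beta$, and not on $d$.

Omit the round index. In both systems, $|z_i|\le\big|\|(WY)_i\|-(W\rho)_i\big|$; in the projected system this uses $(W\rho)_i\le1$. Hence $|z_i|\le2V(X)+\|B\|$, and $\mathbb E_k\|z\|\le CA$ in every round.

In a calm round, put $e=\bar x/\|\bar x\|$. For all $v$,
$$0\le\|\bar x+v\|-\|\bar x\|-\langle e,v\rangle\le\frac{\|v\|^2}{2\|\bar x\|}.\tag{11}$$
Expand $\|(WY)_i\|$ and each $\rho_j$ by (11). The linear terms cancel except for $-\langle e,(WB)_i\rangle$. Therefore
$$\mathbb E_k\|z\|\le\mathbb E_k\|Be\|+CA^2/\|\bar x\|\le\big(\sqrt{\beta/d}+C\varepsilon\big)A+C\mu.$$
Choose $d$ with $K\sqrt{\beta/d}\le1/4$, and then $\varepsilon$ with $KC\varepsilon\le1/4$. The terms proportional to $A$ in calm rounds are then absorbed by the left side of (10). ∎

We now fix such a $d$ and complete the proof. Steps 1–3 concern $\mu\le\mu_0$, where $\mu_0\le1$ is a sufficiently small constant.

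*Step 1: a burst occurs within $\mathcal O(1/\mu)$ rounds.* Condition on the state at a round $a$. Let $H$ be the first $k\ge a$ with $N_k>1/2$ or $\|s_k\|>2\sqrt n$. An active projection forces $N\ge1$. Thus the free and projected systems agree before $H$ and have the same $H$, so we work with the free one. We may assume $H>a$. Note that $A_k\le C$ for $k<H$.

Here $\nabla F(x)=\mathbb E[(x+\mu u)/\|x+\mu u\|]$. In a calm round, with $e=\bar x_k/\|\bar x_k\|$,
$$\|\nabla F(x_{i,k})-e\|\le2\big(V(X_k)+\mu\sqrt d\big)/\|\bar x_k\|\le C\varepsilon.$$
Apply (11) to $\bar x_{k+1}=\bar x_k-\frac1n\sum_iB_{i,k}$ in calm rounds, and the triangle inequality in the others. Since $\alpha=c\mu\le cA_k$, we get
$$\mathbb E_k\|\bar x_{k+1}\|\le\|\bar x_k\|-c\mu+C\varepsilon A_k+CA_kI_k.$$
Sum up to $S=\min\{H,t\}$ and use Lemma 6. Fix $\varepsilon$ small enough to absorb the resulting term $C\varepsilon\mu\,\mathbb E(S-a)$. Letting $t\to\infty$ gives
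$$\mu\,\mathbb E(H-a)\le C(1+\Sigma),\qquad\Sigma=\mathbb E\sum_{a\le k<H}A_kI_k.$$

To bound $\Sigma$, let $l_k$ be the least integer $l\ge0$ with $q^lA_k\ge1$. Then $A_k\le Cq^{-l_k}$ for $k<H$. If such a round is not calm, Lemma 5(1) followed by $l_k$ applications of Lemma 4 gives
$$\mathbb P_k(H\le k+m+l_k)\ge p_0q^{-l_k/2}.$$
Consequently,
$$\Sigma\le\frac C{p_0}\,\mathbb E\sum_{a\le k<H}q^{-l_k/2}\,\mathbf 1\{H-k\le m+l_k\}\le\frac C{p_0}\sum_{j\ge1}q^{(m-j)/2}.$$
This bound does not depend on $\mu$. Hence $\mathbb E(H-a)\le C_1/\mu$ for a constant $C_1$.

Return to the projected system and remove the conditioning. With probability at least $1/2$, we have $H\le a+2C_1/\mu$. By Chebyshev's inequality and a union bound, with probability at least $1-C\mu$,
$$\mu\|u_{i,k}\|\le1\qquad\text{for all } i \text{ and } a-1\le k\le a+2C_1/\mu.$$
On that event, $|s_{i,k}|\le2$ for $a\le k\le a+2C_1/\mu$. So with probability at least $1/4$, some round in this interval has $N>1/2$ and $\|s\|\le2\sqrt n$.

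*Step 2: recovery takes $\Omega(1/\mu)$ rounds.* Start the projected system in $\mathcal S_\delta$ at a round $b$. Let $S$ be the earlier of $b+\lfloor\delta/\mu\rfloor$ and the first round from $b$ on that is not calm. Lemma 6 gives
$$\mathbb E\Big[\sum_{k=b}^SA_k+\sum_{k=b}^{S-1}\|B_k\|\Big]\le C\delta.$$
Fix $\delta$ so small that the bracket is at most $\varepsilon/(16n)$ with probability at least $1/2$.

By (3), $\|\bar x_{k+1}-\bar x_k\|\le\|B_k\|$. On the event just described, $\|\bar x_k\|\ge3/(16n)$ and $A_k\le\varepsilon/(16n)$ for $b\le k\le S$. In particular, round $S$ is calm, so $S=b+\lfloor\delta/\mu\rfloor$. Every player then has $\|x_{j,k}\|\ge1/(8n)$ for at least $\delta/\mu$ consecutive rounds.

*Step 3: summation.* Apply Step 1, Lemma 5(2) and Step 2 at successive stopping times. For a constant $C_2$, every block of $\lceil C_2/\mu\rceil$ rounds adds at least $p_0\delta/(64n\mu)$ to each player's regret. All regret terms are nonnegative, so $\mathcal R_{j,T}\ge c_0T$ whenever $T\ge\lceil C_2/\mu\rceil$.

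If $T$ is smaller and $\|x_0\|=1$, the state at round 1 lies in $\mathcal S_\delta$ with probability at least $1/2$. Step 2 then gives $\mathcal R_{j,T}\ge\min\{T,\delta/\mu\}/(32n)\ge c_0T$.

*Step 4: the case $\mu>\mu_0$.* For $k\ge1$, consider the event that $\|u_{j,k}\|\ge t$ while all other directions of rounds $k-1$ and $k$ have norm at most 1. On it, $r_{j,k}\ge\mu t-2-\mu$ and $|r_{i,k}|\le1+\mu$ for $i\ne j$. For a large $t$ that does not depend on $\mu>\mu_0$,
$$\|(W_kY_k)_j\|\ge\sigma ct(\mu t-2-\mu)-1-c(1+\mu)\ge1.$$
Thus $\|x_{j,k+1}\|=1$ with a fixed positive probability in every round. This gives $\mathcal R_{j,T}\ge c_0T$ for $T\ge2$. ∎
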